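\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bt}{\bar\theta}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fh}{\mathfrak h}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Boltzmann machines that learn from noisy examples:\\
dreaming couplings at high load, archetypes at low load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dreaming Hopfield network and the Boltzmann machine both combine Hebbian learning with a sleep phase. The couplings of the first are prescribed by a formula, those of the second by maximum likelihood. We prove that the two prescriptions asymptotically agree in an explicit regime. A pairwise machine, without fields or hidden units, is trained on noisy examples of $K\sim\alpha N$ uniformly random binary archetypes. Above a noise-dependent load $\alpha_+<1$, its couplings approach those of the dreaming network at an explicit sleeping time and temperature. For the class-averaged correlations of $M\ge2$ labelled examples per archetype, the Frobenius error is $N^{o(1)}$, while the couplings have norm of order $\sqrt N$. For unlabelled examples, the error per neuron, in a spectral distance, is $O(1/M)$ for large $M$.

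For unlabelled examples and large $M$ we also prove an alternative valid at every load: the trained machine is close to the dreaming network, or else its samples overlap macroscopically with an archetype with probability bounded away from zero. Such overlaps do occur below an explicit load $\alpha_-$. As the example quality $r$ tends to zero, both loads are asymptotic to $a_*r^4$ with the same constant, and in this limit the threshold is sharp.
\end{abstract}

\tableofcontents

\section{Introduction}

There are two classical ways to set the synapses of a recurrent network. One writes them as an explicit function of the data, as in Hebb's rule, and the resulting model can be studied by statistical mechanics. The other maximizes the likelihood of the data, as in the Boltzmann machine \cite{AHS}. This is statistically principled, but it defines order $N^2$ couplings only implicitly, through the correlations of a disordered Ising model. Both traditions give a role to sleep, following the proposal that dreams serve to unlearn \cite{CM,HFP}.

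The dreaming network \cite{FAB}, whose kernel goes back to \cite{DYD}, belongs to the first tradition. Aquaro, Alemanno, Kanter, Durante, Agliari and Barra \cite{LaD} built it from noisy examples of hidden archetypes. They called the result the Learning and Dreaming (LaD) model and computed its replica-symmetric phase diagram, with the declared aim of connecting biological and artificial learning. They also gave it a maximum-entropy reading, in which the constraints involve auxiliary layers and the multipliers are matched to the model afterwards. This leaves a basic question open: \emph{if a Boltzmann machine is simply trained on the examples, does it arrive at the dreaming network?}

For random archetypes we show that it does above an explicit load, although the optimization runs over all symmetric couplings. The sleeping time, a free parameter in \cite{LaD}, is then fixed by the data. For large unlabelled datasets we also show that the agreement can fail in only one way: the machine must start to produce the archetypes spontaneously.

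The closest earlier results are the following. The dreaming kernel minimizes a ridge-regularized quadratic loss \cite{AAAF}, and the relation between unlearning and Boltzmann learning is studied in \cite{VCMZ}. Estimating couplings by minus the inverse correlation matrix is the mean-field approximation of \cite{KR}; see \cite{SM,NZB} for corrections to it. Our first theorem proves that this approximation is asymptotically exact for the present data. Trained spherical machines are treated by replicas in \cite{TFCM}. For the direct problem, the free energy is now known for the Hopfield model \cite{Ali} and for orthogonally invariant couplings \cite{OAI}. The correlation matrix of the high-temperature Sherrington--Kirkpatrick model is controlled in \cite{EG,BSXY}. These results concern prescribed couplings, whereas training requires an estimate that holds for all couplings at once. We use no replica ansatz.

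The paper has a main text with the results and an Appendix with the proofs. Sec.~\ref{sec:defs} gives the definitions, Sec.~\ref{sec:res} the theorems, Sec.~\ref{sec:online} a consequence for on-line learning, and Sec.~\ref{sec:concl} the conclusions. Appendices \ref{app:A} and \ref{app:B} bound the entropy from below and from above, Appendix \ref{app:C} deduces the theorems, and Appendix \ref{app:D} collects scalar estimates.

\section{The trained Boltzmann machine}

Throughout, $N\to\infty$ and $K/N\to\alpha\in(0,\infty)$, and ``w.h.p.'' means with probability tending to one. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $A\bullet B=\Tr AB$. Further, $g$ is a standard Gaussian, $\gamma$ is the standard Gaussian measure on $\mathbb R^K$, and $\varphi_s$ is the centered Gaussian density with variance, or covariance, $s$. Constants $c,C>0$ do not depend on $N$.

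\subsection{The trained machine: definitions and generalities}\label{sec:defs}

\subsubsection{The trained machine: datasets and cost functions}

The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{\pm1\}^N$. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$, $a=1,\dots,M$, where the $\chi_i^{\mu,a}$ are independent signs with mean $r\in(0,1)$. Let $\bar\eta^\mu=M^{-1}\sum_a\eta^{\mu,a}$.

\begin{defn}
A protocol specifies a number $\theta\in(0,1)$, an $N\times K$ matrix $Y$, and a correlation matrix $\Gamma$ with unit diagonal.
\begin{itemize}
\item \emph{Labelled}, with $M\ge2$ fixed: $\theta=r^2+(1-r^2)/M$, $Y^\mu=\bar\eta^\mu/\sqrt\theta$, and $\Gamma_{ij}=K^{-1}\sum_\mu\bar\eta_i^\mu\bar\eta_j^\mu$ for $i\ne j$. These are the correlations obtained by picking a class and copying each bit from an independently chosen example of it.
\item \emph{Unlabelled}, with $M\le\infty$ fixed: $\theta=r^2$, $Y^\mu=\xi^\mu$, and $\Gamma=(KM)^{-1}\sum_{\mu,a}\eta^{\mu,a}(\eta^{\mu,a})^\top$. For $M=\infty$ this means the expectation given the archetypes.
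\end{itemize}
In both cases we put
\[
\bt=1-\theta,\qquad X=Y/\sqrt K,\qquad \Sigma=\Sigma_\theta=\bt I+\theta XX^\top,
\]
and $x_i$ denotes the $i$-th row of $X$. In the unlabelled protocol, constants do not depend on $M$.
\end{defn}

\begin{defn}
For $J$ symmetric with zero diagonal, let $P_J(\sigma)\propto e^{\sigma^\top J\sigma/2}$ on $\{\pm1\}^N$. The \emph{trained machine} $\hat J$ is the minimizer of the negative log-likelihood
\[
L_\Gamma(J)=\log\sum_\sigma e^{\sigma^\top J\sigma/2}-\tfrac12J\bullet\Gamma .
\]
A law $\nu$ on the cube has entropy $H(\nu)$ and correlation matrix $\Gamma_\nu=\E_\nu\sigma\sigma^\top$. Matrices of this form are called \emph{realizable}, and $S(\Gamma)=\max\{H(\nu):\Gamma_\nu=\Gamma\}$.
\end{defn}

The function $S$ is concave and $S(\Gamma)\le L_\Gamma(J)$ for all $J$. If all unit-diagonal symmetric matrices near $\Gamma$ are realizable, then $\hat J$ exists and is unique, and $P_{\hat J}$ has correlations $\Gamma$ and entropy $S(\Gamma)=L_\Gamma(\hat J)$ \cite[Ch.~3]{WJ}.

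\begin{defn}
With $\mathcal C=Y^\top Y/N$, the \emph{dreaming couplings} $J^*$ are the off-diagonal part of
\begin{equation}\label{eq:kernel}
\frac\beta N\,Y\,\frac{1+t}{I+t\,\mathcal C}\,Y^\top,\qquad
t=\frac NK\,\frac\theta{1-\theta},\qquad \beta=\frac t{(1+t)(1-\theta)} .
\end{equation}
We measure the distance from them by $D(J)=\sum_j\min(\lambda_j^2,|\lambda_j|)$, where the $\lambda_j$ are the eigenvalues of $J-J^*$.
\end{defn}

\begin{rem}
In the labelled protocol $P_{J^*}$ is exactly the Gibbs measure of the LaD model. In the unlabelled protocol it is that of the network of \cite{FAB} built on the hidden archetypes. The matrix \eqref{eq:kernel} equals $I/\bt-\Sigma^{-1}$. Both $D(0)$ and $\|J^*\|_F^2$ are of order $N$, because $\Sigma$ is well conditioned and its off-diagonal part has squared Frobenius norm of order $N$.
\end{rem}

\begin{lemma}\label{lem:data}
The entries of $Y$ are i.i.d., symmetric and bounded, have variance one, and satisfy $\E e^{\lambda Y_{i\mu}}\le e^{\lambda^2/2}$. W.h.p.\ $\|X\|\le C$, and $\|\Gamma-\Sigma\|$ is at most $C\sqrt{\log N/N}$ (labelled) or $C/\sqrt M$ (unlabelled).
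\end{lemma}
\begin{proof}
Since $\binom M{2j}\le\binom M2^j/j!$,
\[
\E e^{\lambda M\bar\eta_i^\mu}=\cosh^M\!\lambda\,\sum_j\binom M{2j}(r\tanh\lambda)^{2j}\le e^{\lambda^2(M+M(M-1)r^2)/2}.
\]
This is the exponential bound in the labelled case; for signs it is standard. In the labelled case $\Gamma-\Sigma$ is diagonal with entries $\theta(1-|x_i|^2)$, and Hoeffding's inequality applies. In the unlabelled case write $\eta=r\xi+\zeta$. Given $\xi$, the entries of the $N\times KM$ matrix $\zeta$ are independent, centered and bounded, with variance $\bt$. If $\bar\zeta$ is the matrix of their class means, then
\[
\Gamma-\Sigma=rK^{-1/2}(X\bar\zeta^\top+\bar\zeta X^\top)+\big((KM)^{-1}\zeta\zeta^\top-\bt I\big).
\]
The remaining claims are the usual norm and covariance bounds for sub-Gaussian matrices \cite[Thms.~4.4.5, 4.6.1]{Ver}.
\end{proof}

\subsubsection{The trained machine: order parameters and critical loads}

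\begin{defn}
The Mattis overlaps are $m_\mu(\sigma)=Y^\mu\cdot\sigma/N$, and $\cR_\kappa=\{\sigma:\max_\mu|m_\mu(\sigma)|\ge\kappa\}$. The \emph{ergodic entropy} is the affine function
\[
G(\Gamma)=N\log2+\tfrac12\log\det\Sigma+\tfrac12\Sigma^{-1}\bullet(\Gamma-\Sigma).
\]
\end{defn}

\begin{defn}
Put
\[
w(\sigma,y)=\frac{\varphi_{\bt}(\sigma-\sqrt\theta\,y)}{2\varphi_1(1)},\qquad
u(y)=w(1,y)+w(-1,y),\qquad \cI(m,v)=\frac{m^2+v-1-\log v}2 .
\]
With suprema over $m\ge0$, $v>0$, $(m,v)\neq(0,1)$, the \emph{critical loads} are
\[
\alpha_-(\theta)=\sup\frac{\E\log u(m+\sqrt v\,g)}{\cI(m,v)},\qquad
\alpha_+(\theta)=\sup\frac{\log\E\, u(m+\sqrt v\,g)}{\cI(m,v)} .
\]
\end{defn}

\begin{prop}\label{prop:loads}
We have $\alpha_-\le\alpha_+\le\theta$. Both loads tend to $1$ as $\theta\to1$. As $\theta\to0$,
\[
\frac{\alpha_\pm(\theta)}{\theta^2}\longrightarrow a_*:=\sup\frac{m^4/6-(m^2+v-1)^2/4}{\cI(m,v)} .
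\]
\end{prop}

Numerically, $a_*\approx0.22$. The proposition is proved in Appendix \ref{app:D}. The function $u$ enters through the following representation.

\begin{lemma}\label{lem:rep}
Let $W(\sigma)=2^{-N}\varphi_\Sigma(\sigma)/\varphi_I(\sigma)$, $\cZ=\sum_\sigma W(\sigma)$ and $\Phi(\nu)=-\sum_\sigma\nu(\sigma)\log(\nu(\sigma)/W(\sigma))$. Then
\[
W(\sigma)=\int\gamma(dz)\prod_iw(\sigma_i,x_i\cdot z),\qquad
\Phi(\nu)=H(\nu)-G(\Gamma_\nu),\qquad L_\Gamma(J^*)=G(\Gamma)+\log\cZ .
\]
\end{lemma}
\begin{proof}
If $z\sim\gamma$, then $\sqrt\theta Xz$ plus independent Gaussian noise of variance $\bt$ has covariance $\Sigma$. This gives the first identity. The other two follow from $\log W(\sigma)=-G(\sigma\sigma^\top)$ and from $G(\Gamma')-G(\Gamma)=-\frac12J^*\bullet(\Gamma'-\Gamma)$ for unit-diagonal $\Gamma,\Gamma'$.
\end{proof}

\subsection{The trained machine: behavior in the thermodynamic limit}\label{sec:res}

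\subsubsection{The trained machine: emergence of the dreaming kernel}

\begin{thm}\label{thm:1}
Let $\alpha>\alpha_+(\theta)$ and $\delta,\kappa>0$. In the labelled protocol put $\mathcal E_N=N^\delta$. In the unlabelled protocol assume $M\ge M_0(\alpha,r)$ and put $\mathcal E_N=N^\delta+N/M$. Then w.h.p.\ the trained machine exists, and
\[
D(\hat J)\le C\mathcal E_N,\qquad |S(\Gamma)-G(\Gamma)|\le C\mathcal E_N,\qquad P_{\hat J}(\cR_\kappa)\le C_\kappa\,\mathcal E_N/N .
\]
In particular, in the labelled protocol or when $M=\infty$, w.h.p.\ $\|\hat J-J^*\|_F\le CN^\delta$.
\end{thm}
\begin{proof}
Appendix \ref{app:A} constructs, for every correlation matrix near $\Sigma$, a law that realizes it exactly with nearly the ergodic entropy. By duality this bounds $L_\Gamma(J)$ from below for all $J$. Appendix \ref{app:B} shows that $J^*$ nearly attains the bound. The two are combined in Appendix \ref{app:C}.
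\end{proof}

By Proposition \ref{prop:loads}, the theorem covers every noise level when $\alpha\ge1$. Its range also includes arbitrarily long sleeping times.

\subsubsection{The trained machine: emergence of the archetypes}

At lower loads, binary archetypes can attract a finite part of the equilibrium measure. The next theorem says that nothing else can separate the machine from the dreaming network.

\begin{thm}\label{thm:2}
Consider the unlabelled protocol, with any $\alpha>0$ and $r\in(0,1)$. For every $\varepsilon>0$ there are $\kappa>0$ and $M_0$ such that, for $M\ge M_0$, w.h.p.\ the trained machine exists and satisfies at least one of
\[
D(\hat J)\le\varepsilon N,\qquad\qquad P_{\hat J}(\cR_\kappa)\ge\kappa .
\]
\end{thm}

\begin{thm}\label{thm:3}
Consider the unlabelled protocol. In each of the following cases there are $\kappa>0$ and $M_0$, depending on $\alpha$ and $r$, such that the conclusion holds w.h.p.\ for $M\ge M_0$.
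\begin{itemize}
\item[(a)] If $\alpha<\alpha_-(r^2)$, then $S(\Gamma)\ge G(\Gamma)+\kappa N$ and $P_{\hat J}(\cR_\kappa)\ge\kappa$.
\item[(b)] If $\alpha=ar^4$ with $0<a<a_*$ and $r<r_0(a)$, then also $D(\hat J)\ge\kappa N$.
\end{itemize}
\end{thm}

Both theorems are proved in Appendix \ref{app:C}. Thus, for $\alpha=ar^4$, small $r$ and $M=\infty$, the three quantities $D(\hat J)/N$, $(S-G)/N$ and $P_{\hat J}(\cR_\kappa)$ all vanish in the limit if $a>a_*$. All three stay positive, for small $\kappa$, if $a<a_*$.

\subsection{The trained machine: learning and unlearning on-line}\label{sec:online}

The dreaming kernel is also reached by the local rule of \cite{AHS}, which learns one example and unlearns one dream at a time. Start from $J_0=0$ and set
\[
J_{k+1}=J_k+\lambda\,(\eta_k\eta_k^\top-\sigma_k\sigma_k^\top).
\]
Here $\eta_k$ is a fresh example of a uniformly chosen archetype, and $\sigma_k$ is an exact sample from $P_{J_k}$.

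\begin{cor}\label{cor}
Let $Y=\xi$, $\theta=r^2$, $\alpha>\alpha_+(\theta)$ and $\delta>0$. Run $n=MK$ steps with $\lambda=(nN)^{-1/2}$, and let $\bar J=n^{-1}\sum_{k<n}J_k$. Then, w.h.p.\ over the archetypes,
\[
\E\,[D(\bar J)\mid\xi]\le C\big(N/\sqrt M+N^\delta\big).
\]
\end{cor}
\begin{proof}
This is the usual analysis of averaged stochastic gradient descent. The matrix $\eta_k\eta_k^\top-\sigma_k\sigma_k^\top$ has conditional mean $-2\nabla L_\Sigma(J_k)$ and squared Frobenius norm at most $2N^2$. By convexity,
\[
\E\|J_{k+1}-J^*\|_F^2\le\E\|J_k-J^*\|_F^2-4\lambda\,\E[L_\Sigma(J_k)-L_\Sigma(J^*)]+2\lambda^2N^2 .
\]
Summing and using $\|J^*\|_F^2\le CN$ gives $\E L_\Sigma(\bar J)\le L_\Sigma(J^*)+CN/\sqrt M$. Now apply \eqref{eq:master} and \eqref{eq:upper} below with $\Gamma=\Sigma$.
\end{proof}

\section{Conclusions}\label{sec:concl}

\begin{itemize}
\item On the model: for random archetypes and $\alpha>\alpha_+$, the LaD couplings are asymptotically those of the maximum-entropy model with the measured pair correlations. The data select the line $\beta=t(1+\alpha t)/(1+t)$ of the phase diagram.
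\item On the dataset: in the same regime, labels are not needed to approach the dreaming network of the hidden archetypes. A given accuracy per neuron costs a number of examples per archetype that does not grow with $N$.
\item On the method: the trained machine is never analyzed directly. We solve one explicit model and show that its correlations can be moved in every direction at a quadratic entropy cost.
\item On what remains open: at fixed $r$ we do not locate the transition inside $[\alpha_-,\alpha_+]$, and we do not identify $\hat J$ below it. We do not prove that the two alternatives of Theorem \ref{thm:2} always exclude each other. Our statements concern couplings and equilibrium samples. They say nothing about retrieval from a cue or about the time needed to sample a dream.
\end{itemize}

\appendix

\section{Ergodic states with prescribed correlations}\label{app:A}

Put $\ell(x)=-\log(1-x)$ and
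\[
k(q)=\frac{e^{-q^2/(1-q^2)}}{\sqrt{1-q^2}}\cosh\frac q{1-q^2},\qquad
\alpha_g(\theta)=\sup_{0<R<1}\frac{2\log k(\theta R)}{\ell(R^2)} .
\]
The number $k(q)$ is the average over $\{\pm1\}^2$ of the ratio of the bivariate Gaussian densities with correlations $q$ and $0$. Hence $\E u(g)u(g')=k(\theta R)$ for standard Gaussians with correlation $R$. Appendix \ref{app:D} shows that $\alpha_g\le\alpha_+$.

\begin{prop}\label{prop:A}
Let $\alpha>\alpha_g(\theta)$. There are $c,C$ such that for every $\delta>0$ the following holds w.h.p. Every symmetric $\Gamma'$ with unit diagonal and $\|\Gamma'-\Sigma\|\le c$ is realizable, and
\[
S(\Gamma')\ge G(\Gamma')-C\|\Gamma'-\Sigma\|_F^2-N^\delta .
\]
\end{prop}

The proof occupies this appendix. We treat the integral in Lemma \ref{lem:rep} as a perceptron and add its rows one at a time, as in \cite{Tal,PX}.

\subsection{Cancellations}

Let $e(\sigma,y)=(\sigma-\sqrt\theta y)/\sqrt{\bt}$ and $u_j(y)=\sum_\sigma e(\sigma,y)^jw(\sigma,y)$. Under the probability measure $w(\sigma,y)\varphi_1(y)\,dy$, the sign $\sigma$ is uniform and
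\[
(y,e)=\big(\sqrt\theta\,\sigma+\sqrt{\bt}\,g,\ \sqrt{\bt}\,\sigma-\sqrt\theta\,g\big)
\]
with $g$ independent of $\sigma$. A uniform sign has the first three moments of a Gaussian. So the moments of $(y,e)$ of degree at most three are those of two independent standard Gaussians. Consequently $u-1$, $u_1$ and $u_2-u$ have \emph{orders} $4$, $3$ and $2$, where order $d$ means orthogonality in $L^2(\varphi_1)$ to all polynomials of degree less than $d$.

Let
\[
\cD=\Big\{z:\ \big||z|^2-K\big|\le12\sqrt K,\ \ \textstyle\sum_\mu z_\mu^4\le12K\Big\}.
\]
Then $\gamma(\cD)\ge1/2$. Let $\gamma^\circ$ be $\gamma$ conditioned on $\cD$, and let $R(z,z')$ be the cosine of the angle between $z$ and $z'$.

\begin{lemma}\label{lem:dec}
Fix $p$ and let $1\le T\le c_pK^{1/4}$. Let $z^1,\dots,z^p\in\cD$ satisfy $|R(z^a,z^b)|\le T^{-2}$ for $a\ne b$. If $f_a\in\{u-1,u_1,u_2-u\}$ have orders adding up to $d$, then for a row $x$ of $X$,
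\[
\Big|\E\prod_af_a(x\cdot z^a)\Big|\le C_pT^{-d}.
\]
\end{lemma}
\begin{proof}
Write $f_a(y)=\int e^{\mathrm isy}\lambda_a(ds)$, where the complex measure $\lambda_a$ has Gaussian tails. The expectation equals $\int\chi(s)\prod_a\lambda_a(ds_a)$, with $\chi$ the characteristic function of $(x\cdot z^a)_a$. Put $\chi(s)=e^{-\sum_as_a^2/2}F(s)$.

For complex $s$ with $\max_a|s_a|\le T$, the numbers $\sum_as_az^a_\mu/\sqrt K$ are uniformly small if $c_p$ is small. The entries of $Y$ are symmetric and bounded, so
\[
\log F(s)=-\tfrac12\sum_{a,b}s_as_b\big(z^a\cdot z^b/K-\delta_{ab}\big)+O(T^4/K)=O(1).
\]
Let $F_{<d}$ be the Taylor polynomial of $F$ of degree $d-1$. Cauchy's estimates give
\[
\big|\chi(s)-e^{-|s|^2/2}F_{<d}(s)\big|\le C(|s|/T)^d
\]
for real $s$ with $\max_a|s_a|\le T/2$. The same bound holds for all other real $s$, because $|\chi|\le1$ and the coefficients of degree $j$ are $O(T^{-j})$. This error integrates to $O(T^{-d})$.

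Each monomial of $F_{<d}$ has, in some variable $s_a$, a degree $j$ smaller than the order of $f_a$. It integrates to zero, since $\int(\mathrm is)^je^{-s^2/2}\lambda_a(ds)=\E f_a^{(j)}(g)=0$.
\end{proof}

\subsection{Replica overlaps}

Fix $\delta\in(0,1/100)$ and, from now on, $T=K^{1/4-\delta}$. An event is \emph{overwhelming} if its complement has probability $O(N^{-A})$ for every $A$. Let $Z_n=\int\gamma^\circ(dz)\prod_{i\le n}u(x_i\cdot z)$, and let $\langle\cdot\rangle_n$ be the corresponding average, extended to independent replicas. Call $n$ \emph{good} if $\langle\mathbf 1\{|R|>T^{-2}\}\rangle_n\le\exp(-K^\delta)$.

\begin{lemma}\label{lem:overlap}
With overwhelming probability, every $n\le N$ is good and $|\log Z_n|\le C$.
\end{lemma}
\begin{proof}
Choose $\alpha'\in(\alpha_g,\alpha)$. We claim that for large $N$ and $z,z'\in\cD$ with $|R|>T^{-2}$,
\begin{equation}\label{eq:pair}
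\E\,u(x\cdot z)u(x\cdot z')\le(1-R^2)^{-\alpha'/2}.
\end{equation}
Lemma \ref{lem:dec}, with radius $c_1K^{1/4}$ for one replica and $|R|^{-1/2}$ for two, bounds the left side by $1+C/K+CR^4$. This proves \eqref{eq:pair} for $|R|$ below a small constant. For larger $|R|$, the central limit theorem shows that the left side is $k(\theta R)+o(1)$ uniformly on $\cD^2$, and \eqref{eq:pair} follows from $\alpha'>\alpha_g$.

Under $\gamma\otimes\gamma$ the density of $R$ is at most $\sqrt K(1-R^2)^{(K-3)/2}$. So $B_n=Z_n^2\langle\mathbf 1\{|R|>T^{-2}\}\rangle_n$ satisfies
\[
\E B_n\le8\sqrt K\,(1-T^{-4})^{(K-3-\alpha'N)/2}\le\exp(-cK^{4\delta}).
\]
With overwhelming probability, therefore, $B_n\le\exp(-K^{3\delta})$ for all $n\le N$.

Let $n_0$ be the first index that is not good, and put $\zeta_n=\langle u(x_n\cdot z)-1\rangle_{n-1}\mathbf 1\{n\le n_0\}$. By Lemma \ref{lem:dec}, the mean of $\zeta_n$ given the earlier rows is $O(1/K)$. Writing $\zeta_n^p$ with $p$ replicas, the lemma also gives $\E\zeta_n^p\le C_pT^{-4p}$ for even $p$. By the inequalities of Burkholder and Doob, the maximal partial sum of the conditionally centered $\zeta_n$ has $L^p$ norm at most $C_p\sqrt N\,T^{-4}$.

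Hence, with overwhelming probability, all $|\zeta_n|\le K^{-3/4}$ and all partial sums of the $\zeta_n$ are $O(1)$. Since $Z_n=\prod_{j\le n}(1+\zeta_j)$ for $n\le\min(n_0,N)$, we get $|\log Z_n|\le C$ for these $n$. If $n_0\le N$, the bound on $B_{n_0}$ would then make $n_0$ good, a contradiction.
\end{proof}

\subsection{The correlation matrix}

Let $\langle\cdot\rangle$ be the law of $(z,\sigma)$ proportional to $\gamma^\circ(dz)\prod_{i\le N}w(\sigma_i,x_i\cdot z)$. Put $e_i=e(\sigma_i,x_i\cdot z)$, $\omega=(z,e_1,\dots,e_N)$ and $Q=\langle\omega\omega^\top\rangle$. Let $\|\cdot\|_4$ be the Schatten norm.

\begin{lemma}\label{lem:Q}
$\E\|Q-I\|_F^2\le CN^{8\delta}$ and $\E\|Q-I\|_4^4\le CN^{-1/2+16\delta}$.
\end{lemma}
\begin{proof}
We always have $|\omega|^2\le CN^2$. So complements of overwhelming events, and pairs of replicas with $|R|>T^{-2}$ in a good system, contribute $O(N^{-A})$ to all the moments below. We omit these terms.

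\emph{One row.} Let $\langle\cdot\rangle'$ be the system without row $i$, in which we set $e_i=0$. It is good by Lemma \ref{lem:overlap}. Let $b_i$ be the basis vector of the coordinate $e_i$, and put
\[
Q'=\langle\omega\omega^\top\rangle',\qquad \Delta_i=Q-Q'-b_ib_i^\top,\qquad \Omega=1+\|Q'+b_ib_i^\top-I\|_4 .
\]
Then $\|Q'\|\le\Omega$ and $\langle(\omega^1\cdot\omega^2)^2\rangle'=\|Q'\|_F^2\le CN\Omega^2$. Reinserting the row gives
\[
(1+\zeta)\Delta_i=U-\zeta Q'+Vb_i^\top+b_iV^\top+\zeta'b_ib_i^\top ,
\]
where, with all functions evaluated at $x_i\cdot z$,
\[
\zeta=\langle u-1\rangle',\quad U=\langle\omega\omega^\top(u-1)\rangle',\quad V=\langle\omega\,u_1\rangle',\quad\zeta'=\langle u_2-u\rangle' .
\]
As before, $|\zeta|\le1/2$ with overwhelming probability. Let $\E_i$ be the expectation over $x_i$. Lemma \ref{lem:dec} with four replicas gives
\[
\E_i\big(\|U\|_F^4+\|\zeta Q'\|_F^4\big)\le CT^{-16}\|Q'\|_F^4,\qquad
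\E_i|V|^4\le CT^{-12}\|Q'\|_F^2,\qquad \E_i\zeta'^4\le CT^{-8}.
\]
Each of these is at most $CN^{-2+16\delta}\Omega^4$, and so is $\E_i\|\Delta_i\|_F^4$.

For a unit vector $a$, two replicas and the Cauchy--Schwarz inequality give
\[
\E_i|Ua|^2\le CT^{-8}\big\langle|a\cdot\omega^1|\,|a\cdot\omega^2|\,|\omega^1\cdot\omega^2|\big\rangle'\le CT^{-8}\|Q'\|\,\|Q'\|_F,
\qquad \E_i(a\cdot V)^2\le CT^{-6}\|Q'\| .
\]
Since $V\perp b_i$, we have $\Delta_i^2\preceq C\big(U^2+\zeta^2Q'^2+VV^\top+(|V|^2+\zeta'^2)b_ib_i^\top\big)$. Therefore
\begin{equation}\label{eq:Pi}
\E_i\Delta_i^2\preceq\Pi_i+q_ib_ib_i^\top,\qquad
\|\Pi_i\|\le CN^{-3/2+8\delta}\Omega^2,\qquad \Tr\Pi_i+q_i\le CN^{-1+8\delta}\Omega^2,
\end{equation}
with $\Pi_i\succeq0$ and $q_i\ge0$. In particular $\|\Pi_i\|_F^2\le CN^{-5/2+16\delta}\Omega^4$.

\emph{All rows.} Let $\mathcal F_i$ be generated by the first $i$ rows. The martingale differences of $Q$ are $d_i=\E[\Delta_i-\E_i\Delta_i\mid\mathcal F_i]$, and $\E[d_i^2\mid\mathcal F_{i-1}]\preceq\E[\Delta_i^2\mid\mathcal F_{i-1}]$. For symmetric matrices, the noncommutative Burkholder inequality \cite{JX} states that, with an absolute constant,
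\[
\E\Big\|\sum_id_i\Big\|_4^4\le C\,\E\Big\|\sum_i\E[d_i^2\mid\mathcal F_{i-1}]\Big\|_F^2+C\sum_i\E\|d_i\|_4^4 .
\]
Insert \eqref{eq:Pi}. Use the triangle inequality for the $\Pi_i$ and orthogonality for the $b_ib_i^\top$. With $\Lambda=\E\Omega^4$, which is finite and independent of $i$, we obtain
\[
\E\|Q-\E Q\|_4^4\le CN^{-1/2+16\delta}\Lambda,\qquad \E\|Q-\E Q\|_F^2=\sum_i\E\|d_i\|_F^2\le CN^{8\delta}\Lambda^{1/2}.
\]

\emph{The mean.} Changing the sign of a column or a row of $X$ changes the sign of one coordinate of $\omega$, so $\E Q$ is diagonal. Its $z$-entries are $\E\langle|z|^2\rangle/K=1+O(K^{-1/2})$. Its $e$-entries are $1+\E[\zeta'/(1+\zeta)]=1+O(T^{-2})$. Thus $\|\E Q-I\|_F^2\le CN^{4\delta}$ and $\|\E Q-I\|_4^4\le CN^{-1+8\delta}$.

Finally $\Lambda\le C(1+\E\|Q-I\|_4^4+\E\|\Delta_1\|_F^4)\le C+o(1)\Lambda$, so $\Lambda\le C$.
\end{proof}

\subsection{Exact adjustment of the correlations}

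The next lemma is the Grothendieck--Krivine rounding, with its entropy cost recorded.

\begin{lemma}\label{lem:sine}
Let $B$ be symmetric with zero diagonal and $\|B\|\le1/4$. There is a centered law on the cube with correlations $I+B$ whose relative entropy with respect to the uniform law is at most $2\|B\|_F^2$.
\end{lemma}
\begin{proof}
Put $B'_{ij}=\sin(\pi B_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|B'\|\le\sinh(\pi/8)<1/2$. The signs of a Gaussian vector with covariance $I+B'$ have correlations $I+B$. Their relative entropy is at most that of the Gaussian vector with respect to the standard one, which is $-\frac12\log\det(I+B')\le\frac12\|B'\|_F^2\le2\|B\|_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:A}]
Let $\nu^\circ$ be the law of $\sigma$ under $\langle\cdot\rangle$, with correlations $\Gamma^\circ$. We have $\sigma=F\omega$ for $F=(\sqrt\theta X,\sqrt{\bt}I)$, and $FF^\top=\Sigma$. So $\Gamma^\circ-\Sigma=F(Q-I)F^\top$. By Lemmas \ref{lem:overlap} and \ref{lem:Q}, w.h.p.
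\[
\nu^\circ\le CW,\qquad\|Q\|\le2,\qquad\|\Gamma^\circ-\Sigma\|=o(1),\qquad\|\Gamma^\circ-\Sigma\|_F^2\le N^{9\delta}.
\]

Given $z$, the spins are independent with means $\tanh(b\,x_i\cdot z)$, where $b=\sqrt\theta/\bt$. Since $\langle(x_i\cdot z)^2\rangle\le2|x_i|^2\le C$, there is a constant $L$ such that $\chi_i=\mathbf 1\{|x_i\cdot z|\le L\}$ has mean at least $15/16$ for every $i$. Put $p=1-\tanh(bL)$.

We can sample $\nu^\circ$ as follows. Draw $z$. Declare each site with $\chi_i=1$ \emph{free} with probability $p$, independently. Free sites copy their values from an independent uniform vector $\varsigma\in\{\pm1\}^N$. Every other site receives an independent sign with mean $\tanh(b\,x_i\cdot z)/(1-p\chi_i)$, which lies in $[-1,1]$.

Now let $\varsigma$ have the law of Lemma \ref{lem:sine} instead. The resulting law $\nu$ has correlations
\[
\Gamma^\circ+p^2\langle\chi B\chi\rangle,\qquad\chi=\operatorname{diag}(\chi_i).
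\]
Its relative entropy with respect to $\nu^\circ$ is at most $2\|B\|_F^2$. To reach $\Gamma'$, take $B_{ij}=(\Gamma'-\Gamma^\circ)_{ij}/(p^2\langle\chi_i\chi_j\rangle)$. Since $\langle\chi_i\chi_j\rangle\ge7/8$, we have $\|B\|_F\le C\|\Gamma'-\Gamma^\circ\|_F$.

To bound $\|B\|$, write $B-\chi B\chi=(I-\chi)B+\chi B(I-\chi)$. For a unit vector $a$ we have $\langle|(I-\chi)a|^2\rangle\le1/16$, so $\|B-\langle\chi B\chi\rangle\|\le\|B\|/2$. Hence $\|B\|\le2p^{-2}\|\Gamma'-\Gamma^\circ\|$, which is at most $1/4$ if $c$ is small.

So $\Gamma'$ is realizable. As $\nu^\circ\le CW$, we get $S(\Gamma')-G(\Gamma')\ge\Phi(\nu)\ge-2\|B\|_F^2-C$. Since $\delta$ was arbitrarily small, the proposition follows.
\end{proof}

\section{Annealed bounds in the presence of archetypes}\label{app:B}

Put $s=\bt+\theta v$ and $\psi(s)=\frac12(1-1/s-\log s)\le0$. Gaussian integration gives
\begin{align}
\bar w(\sigma,h,v)&:=\E\,w(\sigma,h+\sqrt vg)=\tfrac12\exp\Big(\psi(s)-\frac{\theta h^2}{2s}+\frac{\sqrt\theta\,\sigma h}s\Big),\nonumber\\
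\bar u(m,v)&:=\E\,u(m+\sqrt vg)=\exp\Big(\psi(s)-\frac{\theta m^2}{2s}\Big)\cosh\frac{\sqrt\theta\,m}s .\label{eq:ubar}
\end{align}

\begin{prop}\label{prop:B}
Let $\varepsilon>0$. Each of the following holds w.h.p.
\begin{itemize}
\item[(i)] For small enough $\kappa>0$, $W(\cR_\kappa^c)\le e^{\varepsilon N}$.
\item[(ii)] For fixed $\lambda\in[0,1]$,
\[
\frac1N\log\int\gamma(dz)\,e^{-\lambda(|z|^2-K)/2}\prod_iu(x_i\cdot z)\le\sup_{m,v}\Big\{\log\bar u-\alpha\cI-\frac{\alpha\lambda}2(m^2+v-1)\Big\}+\varepsilon .
\]
\item[(iii)] If $\alpha>\alpha_+(\theta)$ and $\kappa\in(0,1]$, then $\cZ\le N$ and $W(\cR_\kappa)\le e^{-c_\kappa N}$.
\end{itemize}
\end{prop}
\begin{proof}
W.h.p.\ $|Y^\mu\cdot Y^{\mu'}/N-\delta_{\mu\mu'}|\le N^{-1/3}$ for all $\mu,\mu'$. We bound expectations on this event and then apply Markov's inequality. Since $u$ is bounded, the region $|z|^2>LK$ contributes at most $e^{-N}$ to every integral, for a large constant $L$.

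Let $|z|^2\le LK$. For small $\tau>0$ put $B=\{\mu:|z_\mu|>\tau\sqrt K\}$, so that $|B|\le L/\tau^2$. Put also
\[
m^2=|z_B|^2/K,\qquad v=|z_{B^c}|^2/K,\qquad h_i=x_i\cdot z_B,\qquad y_i=x_i\cdot z_{B^c}.
\]
If $\tau$ is small enough, then for all $h$,
\begin{equation}\label{eq:mult}
\E\,w(\sigma,h+y_i)\le\bar w(\sigma,h,v)\,e^{\varepsilon(1+h^2)} .
\end{equation}
Indeed, use $\varphi_{\bt}(x)\le(2\pi\bt)^{-1/2}e^{\bt\lambda'^2/2-\lambda'x}$ with $\lambda'=(\sigma-\sqrt\theta h)/s$, together with the exponential bound of Lemma \ref{lem:data}. This bounds the left side by $\sqrt{s/\bt}\,\bar w$, which proves \eqref{eq:mult} for $|h|$ above a constant depending on $\varepsilon$. For smaller $|h|$, $\bar w$ is bounded below, and Lindeberg's replacement gives an error $O(\tau)$.

Condition on the columns in $B$, retaining only their near-orthogonality. Then $\sum_ih_i^2=N(m^2+o(1))$. For any set $\mathcal A$ of configurations determined by these columns, \eqref{eq:mult} gives
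\begin{equation}\label{eq:cond}
\E\sum_{\sigma\in\mathcal A}\prod_iw(\sigma_i,x_i\cdot z)\le e^{N(\psi(s)-\theta m^2/(2s)+C\varepsilon)}\;2^{-N}\sum_{\sigma\in\mathcal A}e^{\sqrt\theta\,\sigma\cdot h/s},
\end{equation}
with $C$ independent of $\varepsilon$.

(i) Take $\mathcal A=\{\sigma:|m_\mu(\sigma)|<\kappa\text{ for }\mu\in B\}$, which contains $\cR_\kappa^c$. On it $|\sigma\cdot h|\le N\kappa L/\tau$. So \eqref{eq:cond} is at most $e^{C\varepsilon N}$ for small $\kappa$. Integrate over $z$ and rename $\varepsilon$.

(ii) Take $\mathcal A$ to be the whole cube. Since $x\mapsto\log\cosh\sqrt x$ is concave, \eqref{eq:cond} is at most $\bar u(m,v)^Ne^{C\varepsilon N}$. There are polynomially many sets $B$. For each fixed set, $Km^2$ and $Kv$ are independent chi-square variables under $\gamma$, with $|B|$ and $K-|B|$ degrees of freedom. So $(m,v)$ obeys the large-deviation upper bound with speed $K$ and rate $\cI$, and Laplace's method gives (ii).

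(iii) Fix a small $\tau_0$. On $\{|z|_\infty>\tau_0\sqrt K\}$ we have $m\ge\tau_0$, provided $\tau\le\tau_0$. There $\log\bar u-\alpha\cI\le-(\alpha-\alpha_+)\tau_0^2/2$. The argument of (ii), with $\varepsilon$ small in terms of $\tau_0$, shows that this region contributes at most $e^{-cN}$.

Let now $|z|_\infty\le\tau_0\sqrt K$. Lindeberg's replacement with three matching moments, and $\bar u(0,\cdot)\le1$, give $\E u(x\cdot z)\le1+C\sum_\mu z_\mu^4/K^2$. For small $\tau_0$ this region therefore contributes to $\E\cZ$ at most
\[
\big(\E\,e^{Cg^4/K}\mathbf 1\{|g|\le\tau_0\sqrt K\}\big)^K\le(1+C'/K)^K\le e^{C'} .
\]
This proves $\cZ\le N$ w.h.p.

If also $|z|^2\le LK$, remove the coordinate $\mu$ from $x_i\cdot z$, which changes it by $O(\tau_0)$, and replace the other entries by Gaussians. This gives
\[
\E\sum_{\sigma=\pm1}w(\sigma,x_i\cdot z)\,e^{\pm\kappa\sigma Y_{i\mu}}\le e^{\kappa^2/2}+C\tau_0 .
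\]
By Chernoff's bound, these $z$ contribute at most $2Ke^{-N(\kappa^2/2-C\tau_0)}$ to $\E W(\cR_\kappa)$. Choose $\tau_0$ small in terms of $\kappa$.
\end{proof}

\section{Proofs of the theorems}\label{app:C}

\subsection{Two inequalities}

Let $\alpha>\alpha_g$ and $\|\Gamma-\Sigma\|\le c/2$, with $c$ from Proposition \ref{prop:A}. By Lemma \ref{lem:data} this holds w.h.p., with $M\ge M_0$ in the unlabelled case. Then $\hat J$ exists. For any $J$, and any symmetric zero-diagonal $E$ with $\|E\|\le c/2$,
\[
L_\Gamma(J)\ge S(\Gamma+E)+\tfrac12J\bullet E\ge G(\Gamma)+\tfrac12(J-J^*)\bullet E-C\|E\|_F^2-C\|\Gamma-\Sigma\|_F^2-N^\delta .
\]
Clip the eigenvalues of $J-J^*$ to $[-1,1]$, delete the diagonal, and multiply by a small constant $c'$. The resulting $E$ satisfies $\|E\|\le2c'$, $(J-J^*)\bullet E=c'D(J)$ and $\|E\|_F^2\le c'^2D(J)$. Hence w.h.p., simultaneously for all $J$,
\begin{equation}\label{eq:master}
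L_\Gamma(J)\ge G(\Gamma)+cD(J)-C\|\Gamma-\Sigma\|_F^2-N^\delta .
\end{equation}

The second inequality holds whenever $\hat J$ exists. With $\hat p=P_{\hat J}(\cR_\kappa)$, the log-sum inequality gives
\begin{equation}\label{eq:logsum}
S(\Gamma)-G(\Gamma)=\Phi(P_{\hat J})\le\log2+\hat p\log W(\cR_\kappa)+(1-\hat p)\log W(\cR_\kappa^c).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We may assume $\kappa\le1$. We have $\alpha>\alpha_+\ge\alpha_g$, and $\|\Gamma-\Sigma\|_F^2\le C\mathcal E_N$ by Lemma \ref{lem:data}. By Lemma \ref{lem:rep} and Proposition \ref{prop:B}(iii),
\begin{equation}\label{eq:upper}
S(\Gamma)=L_\Gamma(\hat J)\le L_\Gamma(J^*)\le G(\Gamma)+\log N .
\end{equation}
Comparison with \eqref{eq:master} at $\hat J$ gives the first two bounds. Then \eqref{eq:logsum} gives $-C\mathcal E_N\le\log(2N)-c_\kappa\hat pN$, which is the third. The last claim follows from $\|J-J^*\|_F\le\sqrt{D(J)}+D(J)$.
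\end{proof}

\subsection{The entropy gained by retrieval}

From here on $Y=\xi$. Then $\Sigma_\theta$ has unit diagonal, and $\Sigma_1=XX^\top$ is realized by a random archetype.

\begin{lemma}\label{lem:trial}
For every $(m,v)$, w.h.p.\ there is a law $\pi$ with $\|\Gamma_\pi\|\le C$ and
\[
\Phi(\pi)\ge N\,\E\log u(m+\sqrt vg)-K\,\cI(m,v).
\]
\end{lemma}
\begin{proof}
Pick $\mu$ uniformly. Let $z$ be Gaussian with covariance $vI$, with mean $m\sqrt K$ in coordinate $\mu$ and zero elsewhere. Given $z$, draw independent spins with means $\tanh(b\,x_i\cdot z)$, where $b=\sqrt\theta/\bt$.

Given $\mu$, each $x_i\cdot z$ is Gaussian with mean $m\xi_i^\mu$ and variance $v$, and $u$ is even. So the relative entropy of $(z,\sigma)$ with respect to $\gamma(dz)\prod_iw$ is $K\cI-N\E\log u(m+\sqrt vg)$. Forgetting $z$ and averaging over $\mu$ can only decrease it. This bounds $\Phi(\pi)$.

Given $\mu$, the mean of $\sigma$ is $\bar m\xi^\mu$ for a constant $|\bar m|\le1$. By the Gaussian Poincar\'e inequality its covariance is at most $(1+b^2v\|X\|^2)I$. Hence $\Gamma_\pi\preceq(1+b^2v\|X\|^2)I+XX^\top$.
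\end{proof}

Let $\mathrm{MP}$ be the Marchenko--Pastur limit of the spectrum of $XX^\top$. Then $G(\Sigma_\theta)/N$ converges in probability to the concave function
\[
\fs(\theta)=\log2+\tfrac12\int\log(1-\theta+\theta x)\,\mathrm{MP}(dx).
\]
Let $\fh(\theta)$ be the entropy of a sign with mean $\sqrt\theta$. The following lemma is proved in Appendix \ref{app:D}.

\begin{lemma}\label{lem:calc}
The function $\alpha_g$ is continuous and strictly increasing on $(0,1)$, with $\alpha_g(0^+)=0$. Suppose $\alpha=\alpha_g(\theta_g)$.
\begin{itemize}
\item[(a)] If $\theta_g\le1/2$, then $\fs(\theta)<\fh(\theta)$ for all $\theta\in[\theta_g,1)$.
\item[(b)] If $\theta_g>1/2$, then $\fs(\theta_g)+(1-\theta_g)\fs'(\theta_g)<0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:excess}
If $\alpha\le\alpha_g(\theta)$ or $\alpha<\alpha_-(\theta)$, then for $M\ge M_0$, w.h.p.\ $\hat J$ exists and $S(\Gamma)\ge G(\Gamma)+cN$.
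\end{lemma}
\begin{proof}
We first take $\Gamma=\Sigma$.

Suppose $\alpha_g<\alpha<\alpha_-$. Lemma \ref{lem:trial} gives $\pi$ with $\Phi(\pi)\ge cN$. For a small constant $p$ write $\Sigma=(1-p)\Gamma'+p\Gamma_\pi$, so that $\|\Gamma'-\Sigma\|\le Cp$. Since $S$ is concave and $G$ is affine, Proposition \ref{prop:A} gives
\[
S(\Sigma)-G(\Sigma)\ge pcN-Cp^2N-N^\delta ,
\]
which suffices.

Suppose $\alpha\le\alpha_g(\theta)$, so that $\alpha=\alpha_g(\theta_g)$ for some $\theta_g\le\theta$. In case (a) of Lemma \ref{lem:calc}, use the law of a fresh example. It has correlations $\Sigma$ and entropy at least $N\fh(\theta)$.

In case (b), choose $\theta'<\theta_g$ with $\fs(\theta')+(1-\theta')\fs'(\theta')<0$. By concavity,
\[
\fs(\theta)\le\fs(\theta')+(\theta-\theta')\fs'(\theta')<\frac{1-\theta}{1-\theta'}\,\fs(\theta').
\]
Proposition \ref{prop:A} applies at $\theta'$ and gives $S(\Sigma_{\theta'})\ge N\fs(\theta')-o(N)$. The matrix $\Sigma_\theta$ is a convex combination of $\Sigma_{\theta'}$ and $\Sigma_1$, and $S(\Sigma_1)\ge0$. So $S(\Sigma_\theta)\ge\frac{1-\theta}{1-\theta'}S(\Sigma_{\theta'})$, which again suffices.

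Now let $M$ be finite. By Lemma \ref{lem:sine}, $\Sigma+E=\theta\Sigma_1+\bt(I+E/\bt)$ is realizable for every symmetric zero-diagonal $E$ with $\|E\|\le\bt/4$. So $\hat J$ exists for large $M$. By concavity, $S(\Gamma)\ge(1-4\|\Gamma-\Sigma\|/\bt)\,S(\Sigma)$. Also $|G(\Gamma)-G(\Sigma)|\le CN\|\Gamma-\Sigma\|$. Lemma \ref{lem:data} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:2} and \ref{thm:3}(a)]
We always have $\cZ\le\|u\|_\infty^N$. So for any $\varepsilon'>0$ and all small $\kappa$, Proposition \ref{prop:B}(i) and \eqref{eq:logsum} give
\[
S(\Gamma)-G(\Gamma)\le(C\hat p+2\varepsilon')N ,
\]
with $C$ independent of $\varepsilon'$ and $\kappa$. Under the hypotheses of Lemma \ref{lem:excess}, a small $\varepsilon'$ forces $\hat p\ge c$. This proves Theorem \ref{thm:3}(a), and Theorem \ref{thm:2} for $\alpha\le\alpha_g$.

For $\alpha>\alpha_g$, \eqref{eq:master} gives $cD(\hat J)\le(C\hat p+3\varepsilon'+C/M)N$. If $\hat p<\kappa$ and $\varepsilon'$, $\kappa$, $1/M$ are small enough, then $D(\hat J)\le\varepsilon N$.
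\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}(b)]
For small $\theta$ we have $\alpha=a\theta^2<\alpha_-$, so part (a) applies. Put $d=m^2+v-1$ and $f=m^4/6-d^2/4-a\cI$. The function $f$ tends to $-\infty$ as $\cI\to\infty$. Its maximum $f_*$ is positive because $a<a_*$, so every maximizer has $m>0$.

At a maximizer, $\partial_vf=0$ reads $d=a(1/v-1)$. If $d\le0$, then $v\ge1$ and hence $d\ge m^2>0$, a contradiction. So $d>0$ on the compact set of maximizers. For a small $\lambda>0$ it follows that $f_\lambda:=\sup(f-a\lambda d/2)<f_*$.

Extend $P_{\hat J}$ to $(z,\sigma)$ using the conditional law of $z$ given $\sigma$ under $\gamma(dz)\prod_iw$. This law is Gaussian, with mean $\sqrt\theta X^\top\Sigma^{-1}\sigma$ and covariance $I-\theta X^\top\Sigma^{-1}X$. Therefore $\E|z|^2=K+O(N\|\Gamma-\Sigma\|)$. The Gibbs variational principle and Proposition \ref{prop:B}(ii) now give
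\[
S(\Gamma)-G(\Gamma)\le N\theta^2\big(f_\lambda+o_\theta(1)\big)+\varepsilon N+CN/\sqrt M .
\]
Here $o_\theta(1)$ vanishes as $\theta\to0$. We used \eqref{eq:small} on compact sets of $(m,v)$, and $\log u\le C\theta^2$ elsewhere.

Next take $\pi$ from Lemma \ref{lem:trial} at a maximizer of $f$. The variational principle gives $L_\Gamma(\hat J)\ge H(\pi)+\frac12\hat J\bullet(\Gamma_\pi-\Gamma)$, that is,
\[
S(\Gamma)-G(\Gamma)\ge\Phi(\pi)+\tfrac12(\hat J-J^*)\bullet(\Gamma_\pi-\Gamma)
\ge N\theta^2\big(f_*-o_\theta(1)\big)-C\Big(\sqrt{ND(\hat J)}+D(\hat J)\Big).
\]
Fix $\theta$ small, then $\varepsilon$ small and $M$ large. The two bounds force $D(\hat J)\ge\kappa N$.
\end{proof}

\section{Scalar estimates}\label{app:D}

\begin{proof}[Proof of Proposition \ref{prop:loads} and of $\alpha_g\le\alpha_+$]
Jensen's inequality gives $\alpha_-\le\alpha_+$. For $m=\sqrt\theta R$ and $v=1-\theta R^2$, \eqref{eq:ubar} gives $\bar u=k(\theta R)$, while $2\cI=\ell(\theta R^2)\le\ell(R^2)$. Hence $\alpha_g\le\alpha_+$.

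Put $x=\sqrt\theta m/s$. The inequality $\log\bar u\le\cI(\sqrt\theta m,s)$ is equivalent to
\[
\log\cosh x-\tfrac12s(1+s)x^2\le\frac{(1-s)^2}{2s}.
\]
This is clear if $s(1+s)\ge1$. Otherwise, $\tanh x\le\min(x,1)$ bounds the left side by
\[
\frac1{2s(1+s)}-\frac12=\frac{(1-s)^2}{2s}-\frac{s^2}{2(1+s)} .
\]
By convexity $\cI(\sqrt\theta m,s)\le\theta\cI(m,v)$, so $\alpha_+\le\theta$.

For $\theta\to1$ take $m=\theta^{-1/2}$ and $v=\bt$, and use $u\ge w(1,\cdot)$. Then $\E\log u\ge\frac12\ell(\theta)-C$ and $\cI=\frac12\ell(\theta)+O(1)$, so $\alpha_-\to1$.

For $\theta\to0$, write $\log u(y)=\psi(\bt)+\log\cosh x-\bt x^2/2$ with $x=\sqrt\theta y/\bt$. Since $\log\cosh x\le x^2/2-c\min(x^4,x^2)$, we have $\log u\le C\theta^2$. Taylor expansion gives $\log u(y)=-\theta^2(y^4-6y^2+3)/12+O(\theta^3(1+y^6))$. So, uniformly on compact sets of $(m,v)$, both $\E\log u(m+\sqrt vg)$ and $\log\bar u(m,v)$ equal
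\begin{equation}\label{eq:small}
\theta^2\big(m^4/6-(m^2+v-1)^2/4\big)+O(\theta^3).
\end{equation}
Where $\cI$ is large, the ratios defining $\alpha_\pm$ are at most $C\theta^2/\cI$. Where $\cI$ is small, $v$ is close to $1$, and \eqref{eq:ubar} gives $\log\bar u\le\theta^2(1-v)_+\,\cI/\bt^2$. Neither region affects the limit, which is therefore $a_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:calc}]
By Mehler's formula, $k(q)=1+q^4/6+\cdots$ has nonnegative Taylor coefficients. So $(k(q)-1)/q^4$ increases on $(0,1)$. The ratio defining $\alpha_g$ extends continuously by zero to $R=0$ and $R=1$. Hence the supremum is attained, and the first assertion follows.

Let $R$ attain the supremum at $\theta_g$, and put $q=\theta_gR$, so that $2\log k(q)=\alpha\,\ell(R^2)$. The first four Taylor terms of $\ell$ give $\ell(x)\ge2x^2$. Hence
\begin{equation}\label{eq:quartic}
\alpha\le\theta_g^4\,\frac{k(q)-1}{q^4}.
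\end{equation}
Also $\alpha\le\theta_g<1$, so $\mathrm{MP}$ has mean one and mass $\alpha$ outside the origin.

\emph{(a)} Since $k(1/2)<1.0182$, \eqref{eq:quartic} gives $\alpha\le0.3\min(\theta,1/2)^4$. By Jensen's inequality on the nonzero part of $\mathrm{MP}$, and $\log(1+x)\le\sqrt x$,
\[
2\fs(\theta)\le2\log2-\ell(\theta)+\alpha\log\Big(1+\frac\theta{\alpha\bt}\Big)\le2\log2-\ell(\theta)+\sqrt{\alpha\theta}+\alpha\,\ell(\theta).
\]
Since $2\fh(\theta)=2\log2-\sum_{j\ge1}\theta^j/(j(2j-1))$,
\[
2(\fh-\fs)\ge\Big(\frac{\theta^2}3+\frac{4\theta^3}{15}-\sqrt{\alpha\theta}\Big)
+\Big(\frac{3\theta^4}{14}-\alpha\sum_{j\le4}\frac{\theta^j}j\Big)
+\sum_{j\ge5}\Big(\frac{2j-2}{2j-1}-\alpha\Big)\frac{\theta^j}j .
\]
The first bracket is at least $(4/\sqrt{45}-\sqrt{0.3})\,\theta^{5/2}>0$. In the second, $\alpha\theta^j\le0.3\cdot2^{-j}\theta^4$, and $0.3\log2<3/14$. The last sum is positive.

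\emph{(b)} Write $\theta=\theta_g$ and $c_0=2\log2-1=0.386\ldots$ Differentiation gives
\[
2(\fs+\bt\fs')=c_0+\int\Big[\log(\bt+\theta x)+\frac x{\bt+\theta x}\Big]\mathrm{MP}(dx).
\]
The second term integrates to at most $\alpha/\theta$. For the first we use the log-determinant formula of \cite{VS} in the form
\[
\int\log(1+bx)\,\mathrm{MP}(dx)=\min_{v>0}\big\{\log(1+bv)+\alpha(v-1-\log v)\big\},\qquad b\ge0 .
\]
(Both sides vanish at $b=0$, and their derivatives agree by the Marchenko--Pastur equation.) It thus suffices to find $v>0$ with
\[
\Psi(v):=c_0+\log(\bt+\theta v)+\alpha(1/\theta+v-1-\log v)<0 .
\]
For $q'\in(0,1)$ and $y=(1+q')/(1-q')$ we have the identity
\[
2\log k(q')=\ell(q'^2)-c_0-1/y+2\log\big(1+e^{-(y-1/y)/2}\big).
\]
If $y\ge5$, then $2e^{-(y-1/y)/2}\le1/y$. Hence
\begin{equation}\label{eq:kbig}
2\log k(q')\le\ell(q'^2)-c_0\qquad\text{for }q'\ge2/3 .
\end{equation}

\emph{Case $q<2/3$.} By \eqref{eq:kbig}, $k(2/3)\le1.106$, so \eqref{eq:quartic} gives $\alpha\le0.54\,\theta^4$. Keeping four Taylor terms of $\ell(0.9\,\theta)$,
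\[
\Psi(1/10)\le0.387-0.9\,\theta-0.405\,\theta^2+0.297\,\theta^3+0.594\,\theta^4 .
\]
The right side is convex on $[1/2,1]$ and negative at both endpoints.

\emph{Case $q\ge2/3$.} Now $c_0\le\ell(q^2)-\alpha\,\ell(R^2)$. Since $\ell(q^2)\le\theta^2\ell(R^2)$, we have $\alpha<\theta^2$. Put $d=1-\alpha$. The weighted arithmetic--geometric mean inequality, applied to $1-q^2=(1-\theta^2)+\theta^2(1-R^2)$ with weights $d$ and $\alpha$, gives
\begin{equation}\label{eq:amgm}
c_0\le d\log\frac d{1-\theta^2}+\alpha\log\frac\alpha{\theta^2}.
\end{equation}
If $d^2\le1-\theta^2$, the right side would be at most $d\log(1/d)\le1/e<c_0$. So $d^2>1-\theta^2$. Take $v=\alpha\bt/(\theta d)$. By \eqref{eq:amgm} and $\log(1/\theta)\le\bt/\theta$,
\[
\Psi(v)\le-d\log(1+\theta)+\frac{\alpha\bt}\theta\Big(2+\frac\alpha d\Big)
=d\Big[\frac{\bt}\theta\Big(\frac1{d^2}-1\Big)-\log(1+\theta)\Big]
<d\Big[\frac\theta{1+\theta}-\log(1+\theta)\Big]<0 .\qedhere
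\]
\end{proof}

\end{document}
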